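# On the Gap Between Average and Worst-Case Activity in Threshold Circuits

Claude

*Autonomous unpublished manuscript*

The energy complexity of a threshold circuit counts the gates that fire during a computation, and its entropy measures the variety of its firing patterns. Each can be evaluated for a given input distribution or in the worst case. We ask whether a function that has a sparsely active circuit for every input distribution must have one circuit that is sparsely active on all inputs. The answer is no, by almost the largest possible margin. For every $\varepsilon>0$ we construct an explicit total Boolean function of $n$ variables that has, for each distribution, an error-free polynomial size circuit with $1+o(1)$ spikes on average and entropy $O(\log n)$. Yet every threshold circuit for this function, whatever its depth and weights, assumes at least $2^{n^{1-\varepsilon}}$ states. If it has polynomial size, it emits $\Omega(n^{1-\varepsilon}/\log n)$ spikes on some input.

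A similar gap occurs for winner-take-all on $n$ distinct numbers from $[0,1]$. For any sufficiently large bound on the circuit size, the hardest distributions require $\ln n+O(1)$ spikes on average and entropy $\Theta(\log^2 n)$, whereas the worst input requires $n-O(1)$ spikes. Finally, we show that polynomial size circuits of logarithmic entropy for every distribution still guarantee that a Boolean function has polynomial size circuits of depth 3, and polynomial size circuits of logarithmic average energy.

## 1 Introduction

Spikes are metabolically expensive, and only a small fraction of cortical neurons can be active at one time (Lennie, 2003). There are two ways to read this constraint. A circuit may have to be economical on average, over the stimuli of the environment to which it is adapted. Or it may have to be economical on every stimulus. Uchizawa, Douglas, and Maass (2006) formalized both readings for threshold circuits. They defined the expected number $EC_Q$ of firing gates under an input distribution $Q$, and the maximal number $EC_{\max}$. They also defined the Shannon entropy $H_Q$ of the circuit state, and its worst-case counterpart $H_{\max}$.

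From the existence of a polynomial size circuit with $H_{\max}=O(\log n)$ they drew three conclusions. The same function has polynomial size circuits with $EC_{\max}=O(\log n)$, polynomial size circuits with $EC_Q\le H_Q/2+2$, and polynomial size circuits of depth 3. Later lower bounds have concentrated on the worst-case measure (Uchizawa & Takimoto, 2008; Uchizawa & Abe, 2023).

Suppose now that a function can be computed sparsely in *every* environment, by a circuit designed for that environment. Can it then be computed sparsely on every input, by a single circuit? To our knowledge this question has not been considered. A positive answer is plausible, since the environment may be concentrated on the hardest inputs. Moreover, low entropy is closely tied to small decision trees. For trees that query single variables and compute total functions, the analogous statement is true up to a quasi-polynomial increase in size (Chattopadhyay, Dahiya, Mande, Radhakrishnan, & Sanyal, 2023). For trees with linear tests, Snir (1985) showed that randomization can give a polynomial saving in depth.

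After the definitions in section 2, we show in section 3 that the answer is negative. The nearest earlier result that we know is from communication complexity. Impagliazzo and Williams (2010) showed that an OR of equality tests, which has a cheap randomized protocol, has no large monochromatic rectangles. Together with the method of Gröger and Turán (1991) and Turán and Vatan (1997), this gives a lower bound of $2^{\Omega(\sqrt n)}$ for linear decision lists (Chattopadhyay, Mahajan, Mande, & Saurabh, 2020). We use the same lower-bound method, but we need a different function. The hash values that a protocol computes for free would cost a circuit many spikes, and the circuit must never err. Our function meets these requirements and also raises the exponent from $\sqrt n$ to $n^{1-\varepsilon}$.

In section 4 we turn to winner-take-all, a basic operation in models of cortical computation (see Maass, 2000). Its worst-case behavior is essentially known, since decision trees for the maximum need linear depth (Rabin, 1972) and exponential size (Grigoriev, Karpinski, & Yao, 1998; Fleischer, 1999). Our contribution there consists of matching lower bounds for average energy and Shannon entropy, with arbitrary weights. In section 5 we show that versions of the second and third conclusions of Uchizawa et al. (2006) survive under a hypothesis on Shannon entropy. Section 6 lists open problems.

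## 2 Definitions

A threshold gate with real weights $w_1,\dots,w_k$ and threshold $\theta$ outputs 1 (it *fires*) if $\sum_i w_iy_i\ge\theta$, and outputs 0 otherwise. A threshold circuit $C$ is a sequence of gates $g_1,\dots,g_s$, each of which may read the circuit input $X$ and all earlier gates. We write $size(C)=s$. The *state* of $C$ on $X$ is $(g_1(X),\dots,g_s(X))$. Inputs range over $\{0,1\}^n$, except in section 4. A circuit that computes a function must be correct on all inputs, including those of probability 0.

For a distribution $Q$ of inputs, let

$$EC_Q(C)=E_{X\sim Q}\Big[\sum_i g_i(X)\Big],\qquad EC_{\max}(C)=\max_X\sum_i g_i(X).$$

Output gates are included in these sums. Let $H_Q(C)$ be the Shannon entropy of the state under $Q$, and let $H_{\max}(C)$ be the logarithm of the number of states that occur. We write $\log$ for $\log_2$.

At most $(s+1)^k$ states have $k$ or fewer ones. Hence

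$$H_{\max}(C)\le EC_{\max}(C)\cdot\log(s+1). \tag{2.1}$$

If $g_i$ fires with probability $p_i$, then subadditivity and concavity give $H_Q\le\sum_i p_i\log(e/p_i)\le EC_Q\log(es/EC_Q)$. Since $x\log(es/x)$ increases on $[0,s]$,

$$H_Q(C)\le\max\{1,EC_Q(C)\}\cdot\log(es). \tag{2.2}$$

We use two observations of Uchizawa et al. (2006). First, on a bounded domain a gate can be *enabled* by a 0/1-valued signal that is an affine function of earlier gates. This means that the gate is silent when the signal is 0 and works as before when it is 1. It suffices to add a large multiple of (signal $-$ 1) to its weighted sum.

Second, a circuit can be unfolded into a *threshold decision tree*, a binary tree that branches on threshold functions of $X$. The nodes of this tree $T_C$ are the prefixes of the states that occur. At a prefix of length $i-1$, we branch on $g_i$ with the earlier gates replaced by their values. Nodes with only one child can be skipped. The leaves of $T_C$ are the states of $C$.

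## 3 A Boolean Function with an Almost Maximal Gap

**Theorem 1.** *For every $\varepsilon>0$ there are functions $f_n:\{0,1\}^n\to\{0,1\}$, computable in polynomial time, with the following properties for all sufficiently large $n$.*

*(a) For every constant $\gamma>0$ and every distribution $Q$, $f_n$ is computed by a threshold circuit $C$ of size $n^{O(1)}$ with*

$$EC_Q(C)\le 1+n^{-\gamma}\quad\text{and}\quad H_Q(C)=O(\log n). \tag{3.1}$$

*The implied constants depend only on $\varepsilon$ and $\gamma$.*

*(b) Every threshold circuit $C$ that computes $f_n$ satisfies*

$$H_{\max}(C)\ge n^{1-\varepsilon}\quad\text{and}\quad EC_{\max}(C)\ge\frac{n^{1-\varepsilon}}{\log(size(C)+1)}. \tag{3.2}$$

**Remark 1.** Little room is left on either side. Every circuit on $\{0,1\}^n$ has $H_{\max}\le n$. If $Q$ is concentrated on inputs with value 1, then the output gate alone forces $EC_Q\ge1$.

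**Proof of Theorem 1.** The function asks whether several strings contain windows whose bitwise sum is zero. Each string comes with a table from which a random fingerprint of any of its windows can be read off (lemma 1). A circuit can then dismiss all nonzero sums without a spike, unless a fingerprint fails (lemma 2). Different windows share their table entries, so that the input is only slightly longer than the strings. On the other hand, a circuit with few states is constant on a large product set (lemma 3), and our function is not (lemma 4).

Fix an even integer $a\ge2$ with $6/(a+4)<\varepsilon$, and put

$$\rho=\lfloor n^{1/(a+4)}\rfloor,\qquad m=\rho^a .$$

Let $q$ be the least power of 2 above $\rho m$, and let $\omega$ generate the multiplicative group of the field $\mathbb F_q$. For a string $z=(z_0,\dots,z_{2m-1})\in\{0,1\}^{2m}$, set $z_v=0$ for all other indices $v$, and define

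$$Z(p,u)=\sum_{0\le w<u}z_{p+w}\,\omega^{w^2}\in\mathbb F_q .$$

The *table* of $z$ consists of the values $Z(p,u)$ for $-\rho m\le p<2m$ and

$$u\in U=\{t\rho^j:\ 0\le j<a,\ 0\le t\le2\rho^2\}.$$

For fixed $u$, these values form a convolution of two sequences of length $O(\rho m)$. A convolution of length $N$ over any field takes $O(N\log N\log\log N)$ arithmetic operations (Cantor & Kaltofen, 1991). Since $|U|=O(\rho^2)$, the table is computed by a Boolean circuit $\Gamma$ of fan-in 2 with $O(\rho^3m\log^4m)$ gates, which can be constructed in polynomial time.

A *block* consists of a string $z$ and one further bit for each gate of $\Gamma$. It is *valid* if these bits are the values of the gates on input $z$. Thus a valid block is determined by $z$ and contains the table of $z$. A block is invalid exactly if the bit of some gate is inconsistent with the bits of its predecessors. This condition is an OR of conjunctions of at most three literals.

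**Definition 1.** The input of $f_n$ consists of $a$ blocks, with strings $z^1,\dots,z^a$. These occupy fewer than $n$ bits when $n$ is large, and the other bits are ignored. For a vector of offsets $d\in\{0,\dots,m-1\}^a$, define $K^d\in\{0,1\}^m$ by

$$K^d_v=z^1_{d_1+v}\oplus\dots\oplus z^a_{d_a+v}\qquad(0\le v<m).$$

Then $f_n=1$ if and only if all blocks are valid and $K^d\ne0$ for every $d$.

There are only $m^a$ vectors $d$, so $f_n$ is computable in polynomial time.

The next lemma is in the spirit of the fingerprints of Karp and Rabin (1987). It rests on the identity behind the algorithm of Bluestein (1970): shifting the sequence $\omega^{w^2}$ amounts to changing the point at which a polynomial is evaluated.

**Lemma 1.** *For every constant integer $R\ge1$ there is a random $\mathbb F_2$-linear map $\varphi$ on $\{0,1\}^m$, drawn from polynomially many maps, with the following properties.*

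- *For every $K\ne0$, $\Pr[\varphi(K)=0]\le\rho^{-R}$.*
- *For every $\varphi$ and $d$, there are $O(\log n)$ input positions whose bits determine $\varphi(K^d)$ whenever all blocks are valid.*

**Proof.** Define a family $\mathcal I$ of intervals as follows. It contains $[0,m)$. Together with any interval of length $M\ge\rho$, it contains the two intervals formed by its first and by its last $M/\rho$ positions. Thus $|\mathcal I|<2^{a+1}$.

For each $J=[i,i+M)$ in $\mathcal I$, let $\lambda=\max\{1,M/\rho\}$, and choose $\sigma$ uniformly from $\{0,\dots,\rho M-1\}$. Let $u$ and $u'$ be the least and the greatest multiple of $\lambda$ in $[\sigma,\sigma+M]$. Both are at most $2\rho^2\lambda$, so both belong to $U$. Define

$$\varphi_J(K)=\sum_{u\le w<u'}K_{i+w-\sigma}\,\omega^{w^2}.$$

This map is $\mathbb F_2$-linear, since $\mathbb F_q$ has characteristic 2. On the window of $z^b$ that starts at $d_b$, its value is $Z(p,u')-Z(p,u)$ with $p=d_b+i-\sigma$. Therefore $\varphi_J(K^d)$ is determined by $2a$ table entries, each of $O(\log n)$ bits.

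Now let $K\ne0$, and let $J=[i,i+M)$ be a shortest interval of $\mathcal I$ on which $K$ does not vanish. The sum $\varphi_J(K)$ omits fewer than $\lambda$ positions at each end of $J$. By the choice of $J$, $K$ is zero at all omitted positions. Hence

$$\varphi_J(K)=\sum_{0\le v<M}K_{i+v}\,\omega^{(v+\sigma)^2}
=\omega^{\sigma^2}\sum_{0\le v<M}K_{i+v}\,\omega^{v^2}\big(\omega^{2\sigma}\big)^v .$$

The last sum is a nonzero polynomial of degree less than $M$, evaluated at $\omega^{2\sigma}$. The order $q-1$ of $\omega$ is odd and at least $\rho M$, so the $\rho M$ possible evaluation points are distinct. Thus $\Pr[\varphi_J(K)=0]\le1/\rho$.

Let $\varphi$ be the tuple of $R$ independent copies of $(\varphi_J)_{J\in\mathcal I}$. It is specified by a constant number of shifts $\sigma$, so there are polynomially many possibilities. ∎

**Lemma 2.** *The functions $f_n$ satisfy part (a) of theorem 1.*

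**Proof.** Fix a polynomial size threshold circuit $C_0$ for $f_n$. For each $\varphi$ we construct a circuit $C_\varphi$ from four groups of gates.

1. *Detectors.* List all conjunctions that witness an invalid block. Then, for every $d$, list the conjunctions that describe those assignments to the $O(\log n)$ bits of lemma 1 that give $\varphi(K^d)=0$. The detector of a conjunction fires if the conjunction is true and no earlier detector fires. There are polynomially many detectors, and at most one of them fires.

2. *Alarms.* For every $d$, every $v<m$, and every assignment of odd parity to $z^1_{d_1+v},\dots,z^a_{d_a+v}$, one gate tests for this assignment. It is enabled by the sum of the detectors that belong to $d$. A further gate $B$ computes the OR of all alarms.

3. *Reserve.* This is a copy of $C_0$ in which every gate is enabled by $B$.

4. *Output.* This gate fires if the output of the reserve is at least the sum of all detectors.

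There are three cases. If no detector fires, then all blocks are valid and $\varphi(K^d)\ne0$ for all $d$. Hence $f_n=1$, and the output gate is the only gate that fires. If a detector fires and $B=0$, then some block is invalid or some $K^d$ is zero. Hence $f_n=0$, and this detector is the only gate that fires. If $B=1$, then exactly one detector fires, and the output gate copies the output of $C_0$. So every $C_\varphi$ computes $f_n$.

In the third case all blocks are valid, and some $d$ has $K^d\ne0$ and $\varphi(K^d)=0$. For any fixed input, this happens with probability at most $m^a\rho^{-R}$ over $\varphi$. At most $size(C_0)+m+3$ gates fire in this case, a bound that does not depend on $R$. Since $\rho=n^{\Omega(1)}$, a sufficiently large constant $R$ makes the expected number of spikes at most $1+n^{-\gamma}$ on every input. Averaging over $Q$, we find a $\varphi$ with $EC_Q(C_\varphi)\le1+n^{-\gamma}$. The entropy bound follows from equation 2.2. ∎

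We turn to the lower bound. The next lemma extends the rectangle argument of Gröger and Turán (1991) and Turán and Vatan (1997) to several blocks, with the number of leaves as the parameter.

**Lemma 3.** *Let $T$ be a threshold decision tree with $N$ leaves whose variables are divided into $a$ groups. Let $k\ge1$ be an integer, and for each $b$ let $V_b$ be a set of at least $Nk$ assignments to group $b$. Then there are sets $A_b\subseteq V_b$ of size $k$ such that all inputs in $A_1\times\dots\times A_a$ reach the same leaf.*

**Proof.** We use induction on $N$, the case $N=1$ being trivial. Let the subtrees for the outcomes 0 and 1 at the root have $N_0$ and $N_1$ leaves. Sort each $V_b$ in decreasing order of contribution to the weighted sum at the root. Let $\theta_b$ be the contribution of the element in position $N_1k$.

If $\sum_b\theta_b$ reaches the threshold, keep the first $N_1k$ elements of each $V_b$. Their product has outcome 1. Otherwise keep the next $N_0k$ elements of each $V_b$. Their product has outcome 0. Apply the induction hypothesis to the corresponding subtree. ∎

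Sums of randomly shifted windows are used to extract randomness in bounded-storage cryptography (see Dziembowski & Maurer, 2004). We need this effect only for independent strings, where it has a short proof.

**Lemma 4.** *Let $\Delta=m^{1-2/a}/8$, with $m$ sufficiently large. Let $A_1,\dots,A_a$ be sets of valid blocks, each of size at least $2^{2m-\Delta}$. Then $f_n$ takes both values on $A_1\times\dots\times A_a$.*

**Proof.** For uniformly random strings, each $K^d$ is uniform. So $f_n=0$ on at most a fraction $m^a2^{-m}$ of all tuples of valid blocks. This is less than $2^{-a\Delta}$, and therefore the value 1 occurs.

To find the value 0, choose the strings $z^b$ independently and uniformly from the sets $A_b$. Let

$$\beta_{b,p}=E\big[(-1)^{z^b_p}\,\big|\,z^b_0,\dots,z^b_{p-1}\big].$$

A bit $y$ with $E[(-1)^y]=\beta$ has entropy between $1-\beta^2$ and $1-\beta^2/2$. Since $H(z^b)\ge2m-\Delta$, the chain rule gives

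$$\sum_pE[\beta_{b,p}^2]\le2\Delta. \tag{3.3}$$

Choose $d$ uniformly and independently of the strings. Write $K^d=Y\oplus Y'$, where $Y$ is the sum of the first $a/2$ windows and $Y'$ is the sum of the others.

Fix $v<m$. Condition on $d$ and, for each $b\le a/2$, on all bits of $z^b$ before position $d_b+v$. This determines $Y_0,\dots,Y_{v-1}$. The strings remain independent, so the conditional expectation of $(-1)^{Y_v}$ is $\prod_{b\le a/2}\beta_{b,d_b+v}$. The factors of this product are independent, and each $d_b+v$ is uniform on $m$ positions. By equation 3.3,

$$H(Y_v\mid Y_0,\dots,Y_{v-1},d)\ \ge\ 1-\prod_{b\le a/2}E[\beta_{b,d_b+v}^2]\ \ge\ 1-\Big(\frac{2\Delta}m\Big)^{a/2}\ \ge\ 1-\frac1{4m}.$$

Thus $H(Y\mid d)\ge m-1/4$, and likewise $H(Y'\mid d)\ge m-1/4$. For some fixed $d$, both $Y$ and $Y'$ therefore have entropy at least $m-1/2$. Each of them takes more than $2^{m-1}$ values, so they have a value in common. Since they depend on different blocks, some input in the product has $Y=Y'$, that is, $K^d=0$. ∎

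To prove part (b), let $C$ compute $f_n$, and set the ignored bits to 0. Suppose that $T_C$ has $N\le2^{\Delta-1}$ leaves. Apply lemma 3 to the sets of all $2^{2m}$ valid blocks, with

$$k=\lfloor2^{2m}/N\rfloor\ge2^{2m}/(2N)\ge2^{2m-\Delta}.$$

We obtain a product set on which the state, and hence $f_n$, is constant. This contradicts lemma 4. Therefore

$$H_{\max}(C)>\Delta-1=\rho^{a-2}/8-1\ge n^{1-\varepsilon}$$

for large $n$, because $(a-2)/(a+4)>1-\varepsilon$. The energy bound follows from equation 2.1. This completes the proof of theorem 1. ∎

**Remark 2.** Noise can replace knowledge of $Q$. Place all circuits $C_\varphi$ side by side with a common output gate, and enable each of them by its own external line. If one randomly chosen line is active, the resulting polynomial size circuit never errs, and it emits at most $1+n^{-\gamma}$ spikes in expectation on *every* input. Without the random line, equation 3.2 applies.

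**Remark 3.** The proof also shows how often bursts of activity must occur. Let $Q_0$ be uniform on tuples of valid blocks, with the ignored bits set to 0. Let $C$ compute $f_n$ with $s$ gates, and let $t\ge1$ be an integer with $t\log(s+1)\le n^{1-\varepsilon}$. Cut every path of $T_C$ at its $t$th spike. At most $(s+1)^t$ leaves remain, and by lemma 4 the leaf supplied by lemma 3 cannot be a complete state. Hence

$$\Pr_{Q_0}[\text{at least }t\text{ gates fire}]\ge\big(2(s+1)^t\big)^{-a}.$$

For $t=2$ this gives $EC_{Q_0}(C)\ge1-m^a2^{-m}+(2(s+1)^2)^{-a}$. So the term $n^{-\gamma}$ in equation 3.1 cannot be made superpolynomially small at polynomial size.

## 4 The Energy and Entropy of Winner-Take-All

Let $n\ge2$, and let $D_n$ be the set of vectors in $[0,1]^n$ with pairwise distinct coordinates. A circuit computes $WTA_n$ if it has $n$ output gates such that, on every $X\in D_n$, the $i$th of them fires exactly if $x_i$ is the largest coordinate. All measures in this section refer to the domain $D_n$. Put

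$$L_n=\frac12+\frac13+\dots+\frac1n=\ln n+O(1).$$

**Theorem 2.**

*(a) For every distribution $Q$ on $D_n$, $WTA_n$ is computed by a circuit $C$ with at most $n^2$ gates, $EC_Q(C)\le L_n+1$, $H_Q(C)=O(\log^2n)$, and $EC_{\max}(C)\le n$.*

*(b) For every $s$ and every $\eta\in(0,1)$, there is a distribution $Q$ on a finite subset of $D_n$ such that every circuit $C$ for $WTA_n$ with at most $s$ gates satisfies*

$$EC_Q(C)\ge(1-\eta)L_n\quad\text{and}\quad H_Q(C)\ge(1-\eta)L_n^2/4 .$$

*(c) Every circuit $C$ for $WTA_n$ satisfies $EC_{\max}(C)\ge n-1$ and $H_{\max}(C)\ge n-1$.*

**Remark 4.** Part (a) uses the classical count of records in a random permutation. Part (c) is a circuit version of the worst-case results cited in section 1. The quantity $\log^2n$ has appeared before in randomized maximum finding with other kinds of tests. Ting and Yao (1994) obtained it as an upper bound for polynomial tests, and Wigderson and Yao as a lower bound for a restricted family of tests (see Grigoriev, Karpinski, & Smolensky, 1997).

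**Proof of Theorem 2.** For part (a), we use a gate $g_{ij}$ for each pair $i<j$. It tests $x_j\ge x_i$ and is enabled by

$$r_{ij}=[i=1]+\sum_{k<i}g_{ki}-\sum_{i<k<j}g_{ik}.$$

By induction on $j$, the signal $r_{ij}$ is 1 if $x_i$ is the largest of $x_1,\dots,x_{j-1}$, and 0 otherwise. The $i$th output gate tests $r_{i,n+1}\ge1$. The total number of spikes equals the number of indices $j$ for which $x_j$ exceeds all earlier coordinates.

Now relabel the coordinates by a random permutation. On every fixed input the expected number of spikes is $1+L_n$. So some permutation achieves $EC_Q\le1+L_n$, and equation 2.2 bounds the entropy.

For the lower bounds, we construct inputs on which threshold gates reduce to a simple kind of test (lemma 5), and then analyze trees of such tests (lemma 6). The idea of making a decision tree depend only on the order of its inputs goes back to Moran, Snir, and Manber (1985).

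**Definition 2.** A *minimum test* is given by two disjoint nonempty sets $S^+,S^-$ of coordinates. Its outcome is 1 if the smallest coordinate of $S^+\cup S^-$ belongs to $S^-$, and 0 otherwise.

**Lemma 5.** *For every $\delta>0$ there is a random set $V$ of $n$ numbers in $[0,1]$, drawn from finitely many sets, with the following property. For each fixed threshold function, with probability at least $1-\delta$ its restriction to the $n!$ arrangements of $V$ is a constant or a minimum test.*

**Proof.** Take an integer $k\ge(n+2)/\delta$. Let $B_1=4n^2$, $B_{t+1}=B_t^{4n}$, and $G=nB_k^n$. Choose $t,u,v$ independently and uniformly from $\{1,\dots,k\}$, and put

$$B=B_t,\qquad \alpha=\frac{(2G)^{-u}}{8k},\qquad c=\frac12+\frac v{2k},\qquad V=\{c-\alpha B^r:1\le r\le n\}.$$

Consider a test $\sum_iw_ix_i\ge\theta$. We may assume that $\max_i|w_i|=1$. On the arrangement $x_i=c-\alpha B^{r(i)}$, the test reads

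$$\kappa\ge\alpha\sum_iw_iB^{r(i)},\qquad\text{where }\kappa=c\sum_iw_i-\theta. \tag{4.1}$$

We exclude three events.

- Some $|w_i|$ lies in $(B^{-2n},B^{-1/2}]$. These intervals are disjoint for different $t$, so the probability is at most $n/k$.
- $|\kappa|$ lies in $[\alpha,\alpha G]$. These intervals are disjoint for different $u$, so the probability is at most $1/k$.
- $|\sum_iw_i|\ge1/2$ and $|\kappa|<\alpha$. Given $\alpha$, this holds for at most one value of $c$, so the probability is at most $1/k$.

Assume that none of them occurs. Let $S=\{i:|w_i|>B^{-1/2}\}$, and let $\ell\in S$ be the index with the smallest $x_\ell$. The term of $\ell$ in the sum $\sum_iw_iB^{r(i)}$ has absolute value more than $B^{r(\ell)-1/2}$. Every other term has absolute value at most $B^{r(\ell)-1}$. Since $B^{1/2}\ge2n$, the sum has the sign of $w_\ell$, and its absolute value lies between 1 and $G$.

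If $|\kappa|>\alpha G$, the test in equation 4.1 is therefore constant. Otherwise $|\kappa|<\alpha$, and the outcome is 1 exactly if $w_\ell<0$. In this case both signs occur among the weights in $S$, for otherwise $|\sum_iw_i|\ge1-nB^{-2n}\ge1/2$ and the third event would occur. So we have a minimum test. ∎

**Lemma 6.** *Let $T$ be a tree of minimum tests on $n$ coordinates in which the leaf that is reached determines the largest coordinate. For a uniformly random ordering of the coordinates, the expected number of outcomes 1 is at least $L_n$, and the entropy of the leaf is at least $L_n^2/4$. Moreover, some ordering produces at least $n-1$ outcomes 1, and at least $2^{n-1}$ leaves are reached.*

**Proof.** We use induction on $n$, starting with the trivial case $n=1$, where $L_1=0$. For $n\ge2$, the root of $T$ carries a test $(S^+,S^-)$. Let $\ell$ be the index of the smallest of all coordinates. Once $\ell$ is fixed, every test that involves $\ell$ has a known outcome. Skipping these tests leaves a tree of the same kind on the other $n-1$ coordinates, whose ordering is still uniform.

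With probability at least $1/n$ we have $\ell\in S^-$, and then the root is a skipped test with outcome 1. This gives the bound $L_{n-1}+1/n=L_n$. Fixing $\ell\in S^-$ gives an ordering with at least $1+(n-2)$ outcomes 1. Fixing $\ell$ once in $S^-$ and once in $S^+$ gives two disjoint sets of at least $2^{n-2}$ leaves.

For the entropy, say that a test *clears* the members of $S^+$ if its outcome is 1, and the members of $S^-$ if its outcome is 0. Let $N$ be the number of coordinates cleared on the path to the leaf. The index $\ell$ is never cleared. Its mutual information with the leaf therefore satisfies

$$I(\text{leaf};\ell)\ge\log n-E[\log(n-N)]\ge E[N]/n. \tag{4.2}$$

We claim that $E[N]\ge L_n/2$. To see this, we simulate $T$ by another tree of minimum tests, which keeps the cleared coordinates sorted. A newly cleared coordinate is compared with the previously cleared ones, from the largest downward, until it exceeds one of them. This costs at most one outcome 1. A test of $T$ that involves only cleared coordinates is skipped, since its outcome is known. In every other test we exchange $S^+$ and $S^-$ if necessary, so that $S^+$ contains a coordinate that is not yet cleared. An outcome 1 of such a test clears a new coordinate. Thus the new tree has at most $2N$ outcomes 1, and the bound proved above gives $2E[N]\ge L_n$.

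By equation 4.2 and the induction hypothesis,

$$H(\text{leaf})=I(\text{leaf};\ell)+H(\text{leaf}\mid\ell)\ge\frac{L_n}{2n}+\frac{L_{n-1}^2}4\ge\frac{L_n^2}4 .\qquad∎$$

To prove part (b), apply lemma 5 with $\delta=\eta2^{-s}$, and let $Q$ be the distribution of a uniformly random arrangement of $V$. If $C$ has at most $s$ gates, then $T_C$ has fewer than $2^s$ tests. With probability at least $1-\eta$ over $V$, all of them become constants or minimum tests. After skipping the constants, we can apply lemma 6. Every outcome 1 is a spike of $C$, and conditioning on $V$ does not increase the entropy of the state. This proves part (b). Part (c) follows by taking $s=size(C)$ and fixing one such set $V$. ∎

## 5 On the Computational Power of Circuits with Low Shannon Entropy

By theorem 1, logarithmic Shannon entropy for every distribution is a much weaker hypothesis than $H_{\max}=O(\log n)$. It nevertheless suffices for depth 3 and for small average energy.

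**Theorem 3.** *Let $f:\{0,1\}^n\to\{0,1\}$ and $h\ge1$. Assume that for every distribution $Q$, some threshold circuit $C_Q$ computes $f$ with $H_Q(C_Q)\le h$.*

*(a) Then $f$ has a threshold circuit of depth 3 and size $O(n2^{4h})$, regardless of the sizes of the circuits $C_Q$.*

*(b) If all circuits $C_Q$ have size at most $s$, where $s\ge2$, then for every $Q$ there is a circuit $C$ for $f$ of size $O(2^{4h}s\log s)$ with $EC_Q(C)\le6h+5$.*

**Proof.** Call a state of $C_Q$ *heavy* if its probability under $Q$ is at least $2^{-4h}$. There are at most $2^{4h}$ heavy states. By Markov's inequality, they have total probability at least $3/4$.

(a) In the tree of $C_Q$, keep only the paths to heavy leaves, and skip all nodes that are left with one child. The resulting tree has at most $2^{4h}$ leaves and agrees with $f$ with probability at least $3/4$ under $Q$. Since $Q$ was arbitrary, the minimax theorem yields a distribution on such trees that is correct with probability at least $3/4$ on every input. By Hoeffding's inequality, the majority of $8n+1$ independent trees errs on a given input with probability less than $e^{-n}$. So some choice of $8n+1$ trees has a correct majority on all inputs.

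We now proceed as in theorem 2 of Uchizawa et al. (2006). The first layer contains the tests of all these trees. The second layer has one gate for each leaf with label 1, which fires if that leaf is reached. The output gate tests whether more than $4n$ gates of the second layer fire.

(b) Again keep the paths to heavy leaves, but now replace every discarded branch by a leaf with the label "?". This tree has $O(2^{4h}s)$ nodes. It never gives a wrong answer, and it answers "?" with probability at most $1/4$ under $Q$. By negating tests, we arrange that at each node the outcome 1 leads to at most half of the heavy leaves below that node. Every path then has at most $4h+1$ outcomes 1.

Introduce one gate for each test and each leaf, enabled only if the gates of its ancestors have the values that lead to it. A leaf gate fires whenever it is enabled. At most $4h+2$ of these gates fire on any input.

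Let $T_1$ be this subcircuit for $Q$. Let $T_{i+1}$ be the subcircuit for $Q$ conditioned on $T_1,\dots,T_i$ all answering "?", and enable it by the sum of the "?" gates of $T_i$. Stop after $\lceil\log s\rceil$ subcircuits, or earlier if the condition has probability 0. The "?" gates of the last subcircuit enable a copy of $C_Q$. The output is the OR of the output of this copy and of all leaf gates with label 1.

This circuit computes $f$. The subcircuit $T_i$ is enabled with probability at most $4^{1-i}$, and the copy of $C_Q$ with probability at most $1/s$. Hence the expected number of spikes is at most $\frac43(4h+2)+2\le6h+5$. ∎

## 6 Discussion

For threshold circuits, the ability to compute sparsely in every environment is very different from the ability to compute sparsely on every stimulus. One spike on average can coexist with unavoidable bursts of nearly linear size. Consequently, a lower bound for maximal energy does not by itself imply a comparable lower bound for average energy, even if one is free to choose the distribution. In both of our examples, random choices can take the place of adaptation to the environment. Within this model, noise can therefore reduce activity without causing errors.

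Several questions remain open. We do not know whether theorem 1 holds with $H_{\max}=\Omega(n)$. In our construction the degree of the polynomial size bound grows as $\varepsilon$ decreases. We also do not know how large $H_{\max}$ can be forced to be if every distribution admits a circuit of constant entropy. Finally, the lower bounds of theorem 2 concern analog inputs with extremely small differences. It would be interesting to determine the energy and entropy of winner-take-all when the numbers are given in binary and gates may weight their bits arbitrarily.
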